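# Conditional Lower Bounds on Hypothesis Size for Distributions Learnable from One Example

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the size of the hypotheses that polynomial-time algorithms need in the distribution learning model of Kearns et al. Earlier lower bounds force a learner to retain information from its examples, so they cannot substantially exceed the length of the sample. We prove a conditional lower bound that exceeds it by an arbitrary polynomial.

Assume that Learning with Errors (LWE) with polynomial modulus is hard for polynomial-size circuits, and that $\mathsf E$ requires circuits of exponential size. For every integer $b\ge1$ and every $0<\gamma<1$ we obtain a class of distributions over $\{0,1\}^n$ with polynomial-size generators and evaluators. The class is learnable in polynomial time from *one* example, with hypotheses of size $\mathrm{poly}(n)/\epsilon^{b}$. No polynomial-time learner achieves size $\mathrm{poly}(n)/\epsilon^{b-\gamma}$, however many examples it draws.

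The proof shows, under the same assumptions, that a truth table with a very small circuit can be hard to compress even when one is given a short program that prints it. We also identify a weaker form of the circuit assumption which, under LWE, is necessary and sufficient for the lower bound on our classes.

## 1 Introduction

A learning algorithm consumes examples and produces a hypothesis, and a basic question is how the sizes of these two objects are related. We consider this question for the model of learning discrete distributions due to Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie [16]. Under two standard hardness assumptions, we show that an efficient learner can be forced to output a hypothesis far larger than both its target and the sample it needs.

### 1.1 Background

In the PAC model, short consistent hypotheses generalize [3]. Conversely, every efficiently learnable class can be learned with hypotheses whose size is polylogarithmic in $1/\epsilon$ [9, 24]. Kearns et al. conjectured that this converse fails for distributions. Naor [18] and Servedio [25] confirmed that it does under cryptographic assumptions. In [25], a class learnable from $\tilde O(1/\epsilon^2)$ examples needs hypotheses of size about $1/\epsilon^{1/2}$, and the result is interpreted as a justification for algorithms that memorize their data. The same paper gives a second class, which an unbounded algorithm learns from one example but an efficient algorithm does not.

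Later work has developed the memorization viewpoint. Brown et al. [5] and Feldman, Kornowski and Lyu [7] give prediction tasks in which accurate models must carry much information about their examples. Garg et al. [10] show that computationally bounded learners can need larger models than unbounded ones.

Arguments of this type have a natural limit. A sample, together with a seed for the learner's coins, already describes the hypothesis. Counting descriptions or measuring information therefore cannot prove that a hypothesis must be much longer than the sample.

This description may be of little use, since one must repeat the training to obtain anything from it. The same is true of the short codes for trained models of Qiu et al. [20]; see also Finzi et al. [8] on the dependence of model size on computation. This leaves a question. Suppose the target has a small circuit, and an efficient algorithm learns it from very little data. Can an efficient algorithm also find a small circuit for it?

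### 1.2 Our Contributions

We show that the answer is no, assuming that LWE is hard and that $\mathsf E$ requires exponential-size circuits. To our knowledge this is the first lower bound on hypothesis size in this model that exceeds the length of the sample by an arbitrary polynomial.

In Section 3 we consider *explicit* truth tables, those printed in polynomial time by short programs. Given a pseudorandom generator, we show that if all such tables can be compressed slightly, then they can all be turned into very small circuits. This would contradict the assumption on $\mathsf E$.

In Section 4 we use LWE to transfer this hardness to explicit tables that *do* have very small circuits (Theorem 12). Circuit minimization is known to be hard on pseudorandom tables [15, 21]. Those tables are no longer hard once a short program that prints them is revealed, whereas ours remain hard.

In Section 5 we prove the main result, Theorem 13. Under the two assumptions, there are classes learnable from one example for which efficient learners need size $1/\epsilon^{b-\gamma}$, while size $1/\epsilon^b$ suffices, both up to factors polynomial in $n$. The lower bound applies to generators and to evaluators. It also applies to compressed hypotheses, provided that the polynomial bounding their unpacking time is fixed before the class is chosen. As in [25], the bound rules out a size guarantee valid for all $n$ and $\epsilon$. We then show that our weakened circuit assumption cannot be dropped for these classes, and we give a consequence for PAC learning.

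Several ingredients come from elsewhere.

- The tree argument of Section 3 adapts Korten's use [17] of the construction in [11]. Its sequence of growing running times resembles the iteration in [6].
- The construction in Section 4.1 is a form of the succinct oblivious tensor evaluation of Abram, Malavolta and Roy [1], using LWE with binary matrices as in [4]. We claim no novelty for it. We include a proof because we need one party's output to be computable entry by entry by a small circuit.
- Computations that are fast with a trapdoor and slow without it go back to time-lock puzzles [23]. Bitansky et al. [2] derived such puzzles from worst-case hardness by an indistinguishability argument.
- The last step, which reads a table from a hypothesis by sampling, follows [25].

## 2 Preliminaries

Logarithms are to base 2. A *generator* for a distribution over $\{0,1\}^n$ is a circuit that produces it from uniform input bits. An *evaluator* is a circuit that maps each string to its probability. Error is measured by
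$$KL(D\|Q)=\sum_z D[z]\log\frac{D[z]}{Q[z]}.$$

**Definition 1** *An algorithm* learns *a class $\mathcal D_n$ with a generator (evaluator) if, given $n$, $\epsilon$ and independent examples from any $D\in\mathcal D_n$, it outputs with probability at least $9/10$ a generator (evaluator) for a distribution $Q$ with $KL(D\|Q)\le\epsilon$. It is* efficient *if it runs in time $\mathrm{poly}(n,1/\epsilon)$.*

By default a circuit is written as a list of gates. Our lower bound allows much more general representations.

**Definition 2** *A* scheme of order $C$ *is a deterministic algorithm that maps a string $\sigma$ and the parameters $n,\epsilon$ to a circuit in $O((|\sigma|+n+1/\epsilon)^C)$ steps. A learner using the scheme outputs $\sigma$ in place of the circuit. Its* hypothesis size *$h(n,\epsilon)$ is the greatest length of any $\sigma$ that it outputs on a target in the class.*

The default representation has order 1. All upper bounds below use it unless we say otherwise.

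Let $\chi$ be the discrete Gaussian of width $2\sqrt\lambda$, truncated to $[-\lambda,\lambda]$. We ignore the negligible error incurred in sampling it.

**Assumption 3 (LWE)** *Let $c\ge2$ be any integer constant, let $\lambda$ range over powers of two, and let $q=\lambda^c$. Let $s\in\mathbb Z_q^\lambda$ be uniform. Polynomially many pairs $(a,\langle a,s\rangle+\nu)$, with independent uniform $a\in\mathbb Z_q^\lambda$ and $\nu\sim\chi$, cannot be distinguished from uniform pairs with non-negligible advantage by circuits of size $\mathrm{poly}(\lambda)$.*

This is the usual decision version of LWE with polynomial modulus [19, 22]. It implies one-way functions, and hence the following [13].

**Fact 4** *Under Assumption 3 there is an algorithm $PRG$ that stretches a $\lambda$-bit seed to any requested length $m$, in time bounded by one fixed polynomial in $\lambda+m$. For every polynomial $m(\lambda)$, its output is indistinguishable from uniform by circuits of size $\mathrm{poly}(\lambda)$.*

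Both statements concern nonuniform distinguishers. The negligible terms they provide are therefore uniform over any polynomial-length data that we fix in advance.

We say that $\mathsf E$ *requires exponential-size circuits* if, for some $\delta>0$, some language decidable in time $2^{O(m)}$ needs more than $2^{\delta m}$ gates at infinitely many input lengths $m$. This follows from the assumption of Impagliazzo and Wigderson [14]. All constants in exponents are taken to be rational.

## 3 Compressing Explicit Tables

A *table* is a string $x\in\{0,1\}^\ell$, where $\ell$ is a power of two. A circuit *computes* the table if it maps each $j<\ell$, written in binary, to $x_j$. Fix a universal machine with polynomial simulation overhead.

**Definition 5** *$\mathrm{Exp}(e,\alpha)$ is the set of pairs $(\pi,\ell)$ such that $\pi$ is a program of length at most $\ell^\alpha$ that prints a table of length $\ell$ within $\ell^e$ steps. $\mathrm{Easy}(e,\alpha)$ is the subset for which the table is computed by a circuit with at most $\ell^\alpha$ gates.*

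**Definition 6** *We say that* explicit tables collapse *if for all $e$ and $\delta>0$ there are $\alpha>0$ and a probabilistic $\mathrm{poly}(\ell)$-time algorithm with the following property. For all large $\ell$ and all $(\pi,\ell)\in\mathrm{Exp}(e,\alpha)$, it outputs with probability at least $1/2$ a circuit with at most $\ell^\delta$ gates that computes the table of $\pi$.*

The truth table of a language in $\mathsf E$ at length $m$ is printed in time $2^{O(m)}$ by a program of length $O(\log m)$. So **if $\mathsf E$ requires exponential-size circuits, then explicit tables do not collapse.** This consequence is all that we use.

**Definition 7** *A* $(\theta,C)$-compressor *for a set of pairs $(\pi,\ell)$ consists of a probabilistic $\mathrm{poly}(\ell)$-time algorithm $K$ and a deterministic $O(\ell^C)$-time algorithm $\mathrm{Dec}$. For all large $\ell$ and every pair in the set, with probability at least $1/2$ the output $z=K(\pi,\ell)$ has length at most $\ell^{1-\theta}$ and $\mathrm{Dec}(z,\ell)$ is the table of $\pi$.*

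The time allowed to $K$ is an arbitrary polynomial, so $K$ can run $\pi$ and check its own output. Only the exponent of the decoder is fixed.

A compressor saves only a factor $\ell^\theta$. The next lemma amplifies this saving by compressing the compressed strings, which are again explicit, though with a larger time exponent.

**Lemma 8** *Suppose Assumption 3 holds. Let $0<\theta<1$ and $C\ge1$, and suppose that for every $e$ there is an $\alpha_e>0$ such that $\mathrm{Exp}(e,\alpha_e)$ has a $(\theta,C)$-compressor $(K_e,\mathrm{Dec}_e)$. Then explicit tables collapse.*

**Proof:** Fix $e$ and $0<\delta<1$. We are given a short program $\pi$ that prints a table $X_0$ of length $T$ within $T^e$ steps. Put
$$\eta=\frac{\delta}{6C},\qquad \ell=2^{\lfloor\eta\log T\rfloor},\qquad g=2^{\lfloor(\theta/2)\log\ell\rfloor},\qquad L=\left\lceil\frac{3}{\eta\theta}\right\rceil .$$
For large $T$ we have $T\le\ell^{2/\eta}$ and $g^L\ge T$. Also, any string of length at most $\ell^{1-\theta}$ fits into $\ell/g$ bits together with an end marker.

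We define strings $X_1,\dots,X_L$ and constants $e_0,\dots,e_L$ so that each $\ell$-bit block of $X_t$ is printed within $\ell^{e_t}$ steps by a *block program*. This program consists of a constant amount of code, the program $\pi$, the number $T$, the index of the block, and seeds $s_1,\dots,s_t$ of a common length $\lambda$. For now we require only that $\lambda$ and $|\pi|$ be at most $\ell$. For $t=0$ the block program runs $\pi$ and selects the block, so $e_0$ depends only on $e$ and $\eta$.

Given $X_t$, choose a uniform seed $s_{t+1}$. For each block of $X_t$, run $K_{e_t}$ on its block program $2\log T$ times, taking all coins from $PRG(s_{t+1})$. Keep the first output that has length at most $\ell^{1-\theta}$ and decodes to the block. If there is none, keep the empty string and say that the block *fails*. Pad each kept string to $\ell/g$ bits. Let $X_{t+1}$ be their concatenation, completed with zeros to a whole number of blocks.

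There are at most $\ell^{2/\eta}$ blocks, so $X_{t+1}$ can be computed from $\pi,T,s_1,\dots,s_{t+1}$ in time polynomial in $\ell$. The exponent $e_{t+1}$ depends on $\eta$, $e_t$ and the compressor for $e_t$. By Fact 4 it does not depend on $\lambda$.

With all the exponents fixed, we set
$$\alpha=\min\{1,\alpha_{e_0},\dots,\alpha_{e_{L-1}}\},\qquad \lambda=\lceil\ell^{\alpha/2}\rceil,$$
and we require $|\pi|\le T^{\eta\alpha/4}$. Every block program then has length $O(\ell^{\alpha/2})\le\ell^\alpha$, so the guarantee of $K_{e_t}$ applies at each level $t<L$.

Fix $s_1,\dots,s_t$. With truly random coins, some block of $X_t$ would fail with probability at most $T\cdot T^{-2}$. Failure can be tested by a circuit of size $\mathrm{poly}(\ell)=\mathrm{poly}(\lambda)$, so with pseudorandom coins its probability is $o(1)$. Since $L$ is constant, with probability $1-o(1)$ no block fails at any level.

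The number of blocks is divided by $g$, rounding up, at each level. Hence $X_L$ is a single block, and we hardwire it into a circuit. Given a position of $X_0$, the circuit selects the piece of $X_L$ that encodes the relevant block of $X_{L-1}$ and decodes it. It continues in this way down to $X_0$. Each decoder has circuits of size $O(\ell^{2C})$, so the total size is $O(L\ell^{2C})\le T^\delta$. The whole construction takes time $\mathrm{poly}(T)$. ■

## 4 Explicit Tables with Small Circuits

Lemma 8 is not enough for a learning lower bound, because an incompressible table need not have a small circuit. We now attach a short header to an arbitrary table $x$. From the header and $x$ anyone can compute a second table. In one mode this table has a small circuit, and in the other it is $x$ masked by a small circuit. The two modes are indistinguishable.

**Lemma 9** *There are an absolute constant $k_0$ and algorithms $\mathrm{Mask}$ and $\mathrm{Slow}$ with the following properties. Fix any constant $L_0$. Let $\lambda$ be a large power of two, let $x$ be a table of length $\ell$ with $\lambda\le\ell\le\lambda^{L_0}$, and let $\beta\in\{0,1\}$.*

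1. *$\mathrm{Mask}(\lambda,x,\beta)$ outputs a random header $H$ and a circuit $F$, each of length at most $\lambda^{k_0}$. $\mathrm{Slow}(H,x)$ is deterministic and outputs a table of length $\ell$. Both run in time $\ell\lambda^{k_0}$.*
2. *With probability at least $1-2/\lambda$, we have $\mathrm{Slow}(H,x)_j=F(j)\oplus\beta x_j$ for every $j<\ell$.*
3. *Under Assumption 3, the distributions of $H$ for $\beta=0$ and $\beta=1$ are indistinguishable by circuits of size $\mathrm{poly}(\lambda)$.*

### 4.1 Proof of Lemma 9

Set
$$L=\lceil\log_\lambda\ell\rceil,\qquad q=\lambda^{8L+1},\qquad r=\lambda\log q,\qquad W=\lambda r.$$
For large $\lambda$ we have $L\le\log q\le\lambda$, so $r\le\lambda^2$ and $W\le\lambda^3$. For $s\in\mathbb Z_q^\lambda$, let $\mathrm{pow}(s)\in\mathbb Z_q^r$ list the coordinates of $s$ multiplied by $1,2,\dots,q/2$. For matrices of the same shape, $\langle\cdot,\cdot\rangle$ denotes the sum of entrywise products.

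**The header.** Choose a uniform matrix $N\in\{0,1\}^{r\times W}$, a uniform $\rho\in\mathbb Z_q$, and uniform $s_1,\dots,s_L\in\mathbb Z_q^\lambda$. Define vectors in $\mathbb Z_q^r$ by
$$g_0=(\beta q/2,0,\dots,0),\qquad g_t=\mathrm{pow}(s_t)\quad(1\le t\le L).$$
Identify $[W]$ with $[\lambda]\times[r]$, and let $\mathbf 1_{i,p}$ be the unit vector at position $(i,p)$. For every index $\iota=(t,i,p,p')\in[L]\times[\lambda]\times[r]\times[r]$, choose a uniform $M_\iota\in\{0,1\}^{r\times r}$ and noise vectors $\nu_\iota\sim\chi^r$ and $\nu'_\iota\sim\chi^W$. Put
$$\xi_\iota=M_\iota g_t+\nu_\iota,\qquad c_\iota=N^{\top}\xi_\iota+\nu'_\iota+g_{t-1}[p']\,\mathbf 1_{i,p}\pmod q.$$
The header $H$ consists of $\lambda,\ell,N,\rho$ and all the pairs $(M_\iota,c_\iota)$.

**The labels.** Take the complete $\lambda$-ary tree of height $L$, and write $vi$ for the $i$th child of a node $v$. Leaf $j$ has label $u_j=(x_j,0,\dots,0)\in\mathbb Z^r$, with $x_j=0$ for $j\ge\ell$. For an internal node $v$, let $U_v\in\mathbb Z^W$ be the concatenation of the labels of its children, and let $u_v=NU_v$ over the integers. The entries of a label at height $t$ lie in $[0,W^t]$.

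If $v$ has height $t\ge1$ and $\iota=(t,i,p,p')$, the definitions give, modulo $q$,
$$\langle U_v,c_\iota\rangle=\langle M_\iota,\,u_vg_t^{\top}\rangle+u_{vi}[p]\,g_{t-1}[p']+\langle u_v,\nu_\iota\rangle+\langle U_v,\nu'_\iota\rangle .\tag{1}$$

**The two computations.** We assign two $r\times r$ matrices $S_v,\Phi_v$ over $\mathbb Z_q$ to each node. At the root, $S_v=0$ and $\Phi_v=-u_vg_L^{\top}$. For $v$ of height $t$ and $\iota=(t,i,p,p')$, let
$$S_{vi}[p,p']=\langle U_v,c_\iota\rangle-\langle M_\iota,S_v\rangle,\qquad \Phi_{vi}[p,p']=-\langle M_\iota,\Phi_v\rangle .$$
Writing $\mathrm{msb}$ for the top bit of a residue in $\{0,\dots,q-1\}$, define
$$\mathrm{Slow}(H,x)_j=\mathrm{msb}(S_j[1,1]+\rho),\qquad F(j)=\mathrm{msb}(\Phi_j[1,1]+\rho).$$

The matrices $S_v$ depend only on $H$ and $x$, and the tree has at most $2\lambda\ell$ nodes. The recursion for $\Phi$ uses no label other than that of the root. So $F$ needs only the root matrix $\Phi$, the matrices $M_\iota$ and $\rho$, and it applies one linear map for each of the $L$ edges leading to leaf $j$. All these objects and steps have size bounded by a fixed polynomial in $\lambda$. This proves part (1).

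**Claim 10** *Every node $v$ of height $t$ satisfies $S_v=\Phi_v+u_vg_t^{\top}+\Delta_v \pmod q$ for an integer matrix $\Delta_v$ whose entries have absolute value at most $\lambda^{7L}$.*

**Proof:** At the root the identity holds with $\Delta_v=0$. If it holds at $v$, then by (1) it holds at $vi$ with
$$\Delta_{vi}[p,p']=\langle u_v,\nu_\iota\rangle+\langle U_v,\nu'_\iota\rangle-\langle M_\iota,\Delta_v\rangle .$$
The first two terms total at most $r\lambda W^t+\lambda W^t\le2W^{L+1}$ in absolute value. The third is at most $r^2$ times the largest absolute value of an entry of $\Delta_v$. All entries are therefore bounded by
$$2W^{L+1}\left(1+r^2+\dots+r^{2L-2}\right)\le4W^{L+1}r^{2L-2}\le4\lambda^{7L-1}\le\lambda^{7L}.\qquad■$$

At leaf $j$ the claim reads $S_j[1,1]=\Phi_j[1,1]+\beta x_jq/2+\Delta_j[1,1]$. Adding $q/2$ flips the top bit. The offset $\rho$ is independent of the terms in this equation, so adding $\Delta_j[1,1]$ changes the top bit with probability at most $2\lambda^{7L}/q$. A union bound over at most $\lambda^L$ leaves proves part (2).

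Part (3) follows from the next claim, which is proved in Appendix A.

**Claim 11** *Under Assumption 3, for either value of $\beta$, the header is indistinguishable from one in which all the vectors $c_\iota$ are independent and uniform.*

This completes the proof of Lemma 9. ■

### 4.2 Hardness of Compression Given the Program

**Theorem 12** *Suppose Assumption 3 holds and explicit tables do not collapse. Then for all $0<\theta<1$ and $C\ge1$ there is an $e$ such that, for every $\alpha>0$, the set $\mathrm{Easy}(e,\alpha)$ has no $(\theta,C)$-compressor.*

**Proof:** Suppose the conclusion fails for $\theta$ and $C$. We build, for every $e$, a $(\theta/2,C')$-compressor for some $\mathrm{Exp}(e,\alpha')$, where $C'$ depends only on $C$. By Lemma 8 explicit tables then collapse, which is a contradiction.

Fix $e$. Given a program $\pi$ and a header $H$, let $\pi_H$ be the program that runs $\pi$ to obtain $x$ and then prints $\mathrm{Slow}(H,x)$. If $\pi$ has length at most $\ell$ and runs in $\ell^e$ steps, and $\lambda^{k_0}\le\ell$, then $\pi_H$ runs in $\ell^{e'}$ steps for a constant $e'$ depending only on $e$. By supposition, some $\mathrm{Easy}(e',\alpha)$ has a $(\theta,C)$-compressor $(K,\mathrm{Dec})$.

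Put $\alpha'=\min\{\alpha,1-\theta\}/2$, and let $\lambda$ be the largest power of two with $\lambda^{k_0}\le\ell^{\alpha'}$. Then $\ell=\mathrm{poly}(\lambda)$. Let $(\pi,\ell)\in\mathrm{Exp}(e,\alpha')$ have table $x$, and consider the following experiment for each value of $\beta$.

1. Draw $(H,F)$ from $\mathrm{Mask}(\lambda,x,\beta)$ and compute $y=\mathrm{Slow}(H,x)$.
2. Compute $z=K(\pi_H,\ell)$.
3. Accept if $|z|\le\ell^{1-\theta}$ and $\mathrm{Dec}(z,\ell)=y$.

For large $\ell$ we have $|\pi_H|\le\ell^\alpha$. When $\beta=0$, the circuit $F$ computes $y$ with probability $1-o(1)$, and in that case $(\pi_H,\ell)\in\mathrm{Easy}(e',\alpha)$. So the experiment accepts with probability at least $1/2-o(1)$.

Acceptance is decided from $H$ and $\pi$ in time $\mathrm{poly}(\lambda)$, without using $F$. By part (3) of Lemma 9, the experiment also accepts with probability at least $1/2-o(1)$ when $\beta=1$. By part (2), with probability at least $1/3$ we then have both $|z|\le\ell^{1-\theta}$ and
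$$x_j=\mathrm{Dec}(z,\ell)_j\oplus F(j)\quad\text{for all }j<\ell.$$

The new compressor runs the experiment twice with $\beta=1$, and outputs a pair $(z,F)$ that satisfies these two conditions if it finds one. It succeeds with probability at least $5/9$. The pair has length at most $\ell^{1-\theta/2}$ for large $\ell$. Decoding takes one call to $\mathrm{Dec}$ and $\ell$ evaluations of $F$, so its exponent depends only on $C$. ■

## 5 Large Hypotheses from One Example

We now define the classes, and the definition involves no cryptography. Each target hides a table that has both a small circuit and a short slow program. Every example displays the program.

Fix integers $b,e\ge1$ and let $n\ge16$. Call $(\pi,\ell)$ *admissible* if

- $|\pi|\le n/4$ and $2\le\ell\le2^{n/4}$;
- $\pi$ prints a table $x$ of length $\ell$ within $\ell^e$ steps; and
- $x$ is computed by a circuit with at most $n$ gates.

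Put $w=2^{-\lceil(\log\ell)/b\rceil}$, so that $\ell^{-1/b}/2\le w\le\ell^{-1/b}$. Fix an encoding of the tuples $\langle\pi,\ell,\bot\rangle$ and $\langle\pi,\ell,j,y\rangle$ as distinct $n$-bit strings, with one fixed field for each of $\pi$, $\log\ell$, a flag, the index $j$ and the bit $y$. The distribution $D_{\pi,\ell}$ is given by

- $D_{\pi,\ell}[\langle\pi,\ell,\bot\rangle]=1-w$,
- $D_{\pi,\ell}[\langle\pi,\ell,j,x_j\rangle]=w/\ell$ for each $j<\ell$,

and it gives all other strings weight zero. Let $\mathcal T_n^{b,e}$ be the class of the distributions $D_{\pi,\ell}$ for admissible $(\pi,\ell)$.

**Theorem 13** *Let $b\ge1$ be an integer.*

1. *For every $e$, the class $\mathcal T_n^{b,e}$ has generators and evaluators of size $\mathrm{poly}(n)$. An unbounded algorithm finds them from one example.*
2. *For every $e$, an efficient algorithm learns $\mathcal T_n^{b,e}$, with either a generator or an evaluator, from one example and with hypothesis size $\mathrm{poly}(n)/\epsilon^b$.*
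3. *Suppose Assumption 3 holds and explicit tables do not collapse (for instance, $\mathsf E$ requires exponential-size circuits). Then for all $0<\gamma<1$ and $C\ge1$ there is an $e$ with the following property. If an efficient algorithm learns $\mathcal T_n^{b,e}$ with a generator or an evaluator, using a scheme of order $C$ and any number of examples, then there is no constant $d$ such that $h(n,\epsilon)\le n^d/\epsilon^{b-\gamma}$ for all large $n$ and all $\epsilon$.*

### 5.1 Proof of Theorem 13

For part (1), a circuit for $x$ yields an exact generator and an exact evaluator with $\mathrm{poly}(n)$ additional gates, because $w$ and $\ell$ are powers of two. One example reveals $\pi$ and $\ell$, and exhaustive search then finds a circuit for $x$ with at most $n$ gates.

For part (2), the learner reads $\pi$ and $\ell$ from its example. If $w\le\epsilon$, it outputs the distribution obtained from $D_{\pi,\ell}$ by replacing $x_j$ with a fair coin. This has size $\mathrm{poly}(n)$ and error exactly $w$. Otherwise $\ell\le w^{-b}<\epsilon^{-b}$. The learner then runs $\pi$, for at most $\epsilon^{-be}$ steps, and hardwires $x$. This hypothesis is exact and has size $\ell\cdot\mathrm{poly}(n)$.

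For part (3), put
$$\theta=\frac{\gamma}{2b(b+1)}<\frac14 .$$
We show that a learner $A$ for $\mathcal T_n^{b,e}$ with $h(n,\epsilon)\le n^d/\epsilon^{b-\gamma}$ gives a $(\theta,C')$-compressor for some $\mathrm{Easy}(e,\alpha)$. Here $C'$ depends only on $C$, and in particular not on $e$, $d$ or $A$. Taking the $e$ supplied by Theorem 12 for $\theta$ and $C'$ then proves part (3).

We may assume $d\ge1$. Put $\alpha=\theta/(4d)$. Given $(\pi,\ell)\in\mathrm{Easy}(e,\alpha)$, let
$$n=\lceil4\ell^\alpha\rceil,\qquad \epsilon=w\cdot2^{-\lceil2\theta\log\ell\rceil}.$$
For large $\ell$ the pair is admissible for this $n$. We describe the compressor first for a learner that outputs generators.

**Algorithm B:**

1. Run $\pi$ to obtain $x$. Run $A$ with accuracy $\epsilon$, using $x$ to supply examples from $D_{\pi,\ell}$. Let $\sigma$ be its output, and let $G$ be the circuit that $\sigma$ represents.
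2. Choose a uniform seed $s\in\{0,1\}^n$. Draw $n\ell/w$ strings from $G$, using coins from $PRG(s)$. For each $j$, let $\hat x_j$ be the bit $y$ for which $\langle\pi,\ell,j,y\rangle$ was drawn more often, taking $0$ in a tie.
3. Output $n,\pi,\sigma,s$ and the list of positions at which $\hat x$ differs from $x$.

The decoder rebuilds $G$, repeats Step 2 and corrects the listed positions. It does not run $\pi$ or $A$.

**Comment on Step 1:** We have $1/\epsilon\le4\ell^{1/b+2\theta}$, so $A$ runs in time $\mathrm{poly}(\ell)$. By the choice of $\theta$,
$$(b-\gamma)\left(\frac1b+2\theta\right)\le1-\frac\gamma b+2\theta b=1-2\theta .$$
Hence $|\sigma|\le4^bn^d\ell^{1-2\theta}=O(\ell^{1-7\theta/4})$. With probability at least $9/10$, the distribution $Q$ generated by $G$ satisfies $KL(D_{\pi,\ell}\|Q)\le\epsilon$.

**Comment on Step 2:** Write $\mu=w/\ell$. Call a position $j$ *good* if
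$$Q[\langle\pi,\ell,j,x_j\rangle]\ge\frac{9\mu}{16}\qquad\text{and}\qquad Q[\langle\pi,\ell,j,1-x_j\rangle]\le\frac{\mu}{16}.$$
The following claim is proved in Appendix B.

**Claim 14** *If $KL(D_{\pi,\ell}\|Q)\le\epsilon$, then at most $16\epsilon/\mu\le16\ell^{1-2\theta}$ positions are not good.*

Suppose for a moment that Step 2 uses truly random coins. At a good position, the correct string is drawn at least $9n/16$ times in expectation, and the incorrect one at most $n/16$ times. By Chernoff bounds, the first count exceeds $n/4$ and the second is below $n/4$, except with probability $2^{-\Omega(n)}$. Since $\ell=\mathrm{poly}(n)$, with probability $1-o(1)$ we have $\hat x_j=x_j$ at every good position. For fixed $\pi$ and $\sigma$, this event can be tested by a circuit of size $\mathrm{poly}(n)$. By Fact 4, it also has probability $1-o(1)$ with the coins $PRG(s)$.

Thus, with probability at least $9/10-o(1)$, the output of Algorithm B has length
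$$O(\ell^{1-7\theta/4})+O(n)+O(\ell^{1-2\theta}\log\ell)\le\ell^{1-\theta},$$
and it decodes to $x$.

It remains to bound the decoder's time. For large $\ell$ we have $|\sigma|\le\ell$, $n\le\ell$ and $1/\epsilon\le\ell^2$. So $G$ is rebuilt in time $O(\ell^{2C})$. It is evaluated at most $2\ell^3$ times, and $PRG$ runs in a fixed polynomial time. The decoding exponent $C'$ therefore depends only on $C$.

If $A$ outputs evaluators, Step 2 simply compares the probabilities that the hypothesis assigns to $\langle\pi,\ell,j,0\rangle$ and $\langle\pi,\ell,j,1\rangle$. The comparison is correct at every good position, and the rest of the argument is unchanged. ■

The order $C$ has to be fixed before the class. A scheme whose order is large in terms of $b$ and $e$ can run the learner of part (2), and then the example itself serves as an $n$-bit hypothesis.

### 5.2 The Assumption on Explicit Tables Is Necessary

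**Proposition 15** *If explicit tables collapse, then for all $b,e$ and $\delta>0$, an efficient algorithm learns $\mathcal T_n^{b,e}$ from one example with hypothesis size $\mathrm{poly}(n)/\epsilon^\delta$.*

**Proof:** Take the constant $\alpha$ and the algorithm that Definition 6 provides for $e$ and $\delta/b$. If $w\le\epsilon$, or $\ell^\alpha<n$, or $\ell$ is below a suitable constant, proceed as in part (2) of Theorem 13. In each of these cases the hypothesis has size $\mathrm{poly}(n)$.

Otherwise $(\pi,\ell)\in\mathrm{Exp}(e,\alpha)$ and $\ell<\epsilon^{-b}$. Run the algorithm four times, checking each output against the table. With probability at least $15/16$ this gives a correct circuit with at most $\ell^{\delta/b}\le\epsilon^{-\delta}$ gates, from which we build an exact hypothesis. If it does not, output the fair-coin hypothesis. ■

Under LWE there are thus exactly two possibilities. Either all the classes $\mathcal T_n^{b,e}$ have efficient learners whose hypothesis size has an arbitrarily small exponent in $1/\epsilon$, or part (3) of Theorem 13 holds for all $b$, $\gamma$ and $C$. The first case occurs precisely when explicit tables collapse.

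### 5.3 A Consequence for PAC Learning

Boosting bounds hypothesis size by a polynomial in $n$ and $\log(1/\epsilon)$, where the polynomial depends on the class. Under our assumptions, its degree cannot be bounded in terms of the size of the targets and the number of examples an efficient learner needs. We again use confidence $9/10$.

**Corollary 16** *Suppose Assumption 3 holds and explicit tables do not collapse. For every integer $k\ge1$ there is a concept class over $\{0,1\}^n$, consisting of circuits with $O(n)$ gates, that is efficiently PAC learnable from $O(1/\epsilon)$ examples, but not by any efficient algorithm whose hypothesis circuits have size $O(n^k\log(1/\epsilon))$.*

**Proof:** Choose $C$ large enough that a circuit described by $\ell$ bits can be evaluated on $\ell$ inputs in time $O(\ell^C)$. Take $e$ from Theorem 12 for this $C$ and $\theta=1/4$. For every admissible $(\pi,\ell)$ with $\ell\le n^{2k+2}$, include the concept that maps $\langle\pi,\ell,j,0\rangle$ to $x_j$ and every other string to $0$.

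A learner draws $\lceil3/\epsilon\rceil$ examples. If one of them is positive, it runs $\pi$ and learns the concept exactly. Otherwise it outputs the constant $0$. This succeeds with probability at least $9/10$.

Now suppose a learner with small hypotheses exists, and let $(\pi,\ell)\in\mathrm{Easy}(e,1/(2k+3))$. For large $\ell$ this pair defines a concept at length $n=\lceil\ell^{1/(2k+2)}\rceil$. Run the learner with uniform $j$ and $\epsilon=1/(2\ell)$. With probability at least $9/10$ its hypothesis is correct for every $j$. Together with $n$ and $\pi$, it describes the table in $O(n^k\log\ell)\le\ell^{3/4}$ bits. This contradicts Theorem 12. ■

## 6 Discussion

The lower bounds of [18, 25] explain large hypotheses by the need to store data. Theorem 13 exhibits, under its assumptions, a different cause. The learner has almost no data to store, and after one example it has a complete short description of the target. What it cannot find is a description that is both short and quick to use, although one exists. It must either keep a hypothesis nearly as long as the table or leave a long computation to be done when the hypothesis is unpacked. A need for large models is therefore not in itself evidence of a need for memorization.

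The theorem has limitations. The exponent $e$ is shown to exist but is not computed. The lower bound is obtained for infinitely many $n$, with $1/\epsilon$ polynomial in $n$, and our assumptions are stronger than the one-way functions used in [25]. We do not know whether LWE can be replaced by a general one-way function. Proposition 15 concerns only classes built from tables, so other classes might allow the assumption on explicit tables to be removed. Recent work relating learning, compression and meta-complexity [12] may be useful for these questions.

## A Proof of Claim 11

Since $q$ is a power of two, binary expansion is a bijection from $\mathbb Z_q^\lambda$ to $\{0,1\}^r$. If $\bar a$ is the expansion of $a$, then $\langle\bar a,\mathrm{pow}(s)\rangle=\langle a,s\rangle$. Assumption 3 therefore has two consequences for a uniform binary matrix $M$ with $r$ columns and polynomially many rows, and noise $\nu$ with independent entries from $\chi$.

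(a) For uniform $s\in\mathbb Z_q^\lambda$, the vector $M\,\mathrm{pow}(s)+\nu$ is pseudorandom given $M$.

(b) For uniform $\xi\in\mathbb Z_q^r$, the vector $M\xi+\nu$ is pseudorandom given $M$.

Statement (a) is Assumption 3 rewritten. For (b), take a challenge for (a) and add $M\xi'$ for a fresh uniform $\xi'$. A uniform challenge remains uniform, and a real one becomes $M\xi+\nu$ with $\xi=\mathrm{pow}(s)+\xi'$ uniform. Only finitely many exponents $8L+1$ occur for a given $L_0$, so the assumption covers all the moduli involved.

We replace the vectors $c_\iota$ by uniform ones level by level, for $t=L,L-1,\dots,1$. Suppose this has been done above level $t$. Then $s_t$ affects the header only through the vectors $\xi_\iota=M_\iota\,\mathrm{pow}(s_t)+\nu_\iota$ of level $t$. Apply (a) to the matrix formed by stacking their matrices $M_\iota$. This replaces all these $\xi_\iota$ by independent uniform vectors. The reduction generates the rest of the header itself.

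Each $\xi_\iota$ of level $t$ now occurs only in $c_\iota$. Apply (b) with $M=N^{\top}$, once for each such $\iota$, to replace $N^{\top}\xi_\iota+\nu'_\iota$ by a uniform vector. The reduction knows $N$, so it can again generate everything else. After this replacement $c_\iota$ is uniform, whatever the value of $g_{t-1}$.

There are polynomially many replacements in all, and each changes the acceptance probability of a polynomial-size circuit by a negligible amount. ■

## B Proof of Claim 14

Write $D=D_{\pi,\ell}$. The inequality $\ln a\le a-1$, applied to $a=\sqrt{Q[z]/D[z]}$ for $z$ in the support of $D$, gives
$$KL(D\|Q)\ \ge\ \sum_zD[z]\ln\frac{D[z]}{Q[z]}\ \ge\ 2-2\sum_z\sqrt{D[z]Q[z]}\ =\ \sum_z\left(\sqrt{D[z]}-\sqrt{Q[z]}\right)^2 .$$

Let $j$ be a position that is not good. If its correct string has weight below $9\mu/16$ under $Q$, that string contributes more than $(1-3/4)^2\mu=\mu/16$ to the last sum. Otherwise its incorrect string has weight above $\mu/16$ under $Q$ and weight zero under $D$, so it contributes more than $\mu/16$.

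Different positions involve different strings, so at most $16\epsilon/\mu$ positions are not good. Finally, $\epsilon/\mu=\ell\epsilon/w\le\ell^{1-2\theta}$. ■
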